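# Asymptotically Tight Maximin Share Ratios for Groups of Agents, Away from the Impossibility Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what fraction of her maximin share can be guaranteed to every agent when indivisible goods are divided among $k$ groups and utilities are additive. If one group has $n_1$ members and the others are single agents, we show that the best fraction is $\Theta(\min\{1,k^2/\sqrt{n_1}\})$. If at least two groups have more than one member, the best fraction is $O((s+1)/N)$, where $s$ is the number of single agents and $N$ is the number of agents outside the largest group. We prove that this bound is tight whenever the groups with three or more members obey an explicit size condition. The condition is best possible up to a constant factor: if it fails, enlarging these groups by an absolute constant factor rules out every positive guarantee. In particular, the best fraction for any mixture of single agents and couples is $\Theta((s+1)/k)$. These results answer three questions of Suksompong.

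## 1 Introduction

The *maximin share* of an agent is the utility that she can secure by splitting the goods into as many bundles as there are recipients and keeping the worst one [3]. When the recipients are individuals with additive utilities, the full share cannot always be provided, but a constant fraction of it can [9].

Many resources go to families or departments, whose members share a bundle but disagree about its value. Suksompong [15] introduced maximin shares in this setting. For two groups, he determined the sizes that admit a positive approximation. For $k$ groups, his positive result covers one group of $n_1$ agents together with $k-1$ single agents, and has ratio $2/(n_1+2k-3)$. He asked three questions.

1. For one group and one single agent, how does the best ratio decay with $n_1$? His bounds were $\Omega(1/n_1)$ and $O(1/\sqrt{n_1})$.
2. Must the ratio deteriorate as the number of single agents grows?
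3. Is a positive ratio possible for every mixture of single agents and couples?

Later work mostly considered other notions. These include fairness for a fraction of each group [14], relaxations of envy-freeness [5, 10, 12], and ordinal maximin shares, for which the goods are split into more than $k$ bundles [13]. Two couples always admit an allocation that is envy-free up to one good [2, 7]. For any number of couples, Gölz and Yaghoubizade [7] obtained proportionality up to two goods. That guarantee gives no positive fraction of the maximin share, since an agent who values exactly $k$ goods may receive none of them.

### 1.1 Our Results

Let the group sizes be $n_1\ge\dots\ge n_k\ge1$, and let $\alpha^*$ be the best ratio for these sizes. We call a group a *single*, a *couple*, or *large* if it has one, two, or at least three members, respectively. Let $s$ be the number of singles, let $q$ be the number of large groups, and put $N=n_2+\dots+n_k$. We measure the large groups by

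$$
\Lambda=\max\left\{\Big(\frac{1}{s+1}\sum_{i\le q}\sqrt{n_i}\Big)^2,\quad \frac{\sqrt{n_1n_2}}{k},\quad \max_{2\le j\le q}\frac{j\,n_j}{k}\right\},
$$

where the last two terms are omitted if $q\le1$. Multiplying the sizes of all large groups by a common factor multiplies $\Lambda$ by that factor. Table 1 lists our results.

| Group sizes | Best ratio $\alpha^*$ |
|---|---|
| $n_2=1$ | $\Theta(\min\{1,k^2/\sqrt{n_1}\})$ (Theorem 1) |
| Only singles and couples | $\Theta((s+1)/k)$ (Corollary 1) |
| $n_2\ge2$ and $\Lambda\le c$ | $\Theta((s+1)/N)$ (Theorem 2) |
| $n_2\ge2$, $\Lambda>36$, no group of size 3 or 4 | $0$ (Theorem 2) |

*Table 1. The constant $c>0$ and all hidden constants are absolute.*

The first row settles the first two questions. The ratio for two groups is $\Theta(1/\sqrt{n_1})$, and additional singles *improve* it: a constant ratio is possible exactly when $n_1=O(k^4)$. The second row answers the third question affirmatively and gives the order of the ratio, which is $1/k$ for $k$ couples.

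The third row is our main result. In its range, the best ratio is essentially the proportion of singles among the agents outside the largest group. For example, the sizes $n_j=\lceil\delta k/j\rceil$, with $\delta>0$ a small constant, have ratio $\Theta(1/\log k)$. By the last row, the range cannot be extended by more than a constant factor in the sizes of the large groups. We do not determine the ratio for the remaining sizes with $\Lambda>c$, and we have not optimized $c$, which is very small.

Several ingredients have precedents. Manurangsi and Suksompong [13] served groups by allocating goods at random and then helping the unsatisfied agents individually. Instances in which every agent values $k$ goods equally, and no others, are list assignments of complete multipartite graphs. Our forcing construction is the one that Cano et al. [4] used in that setting, and Lemma 4 extends the Hall argument of Erdős, Rubin and Taylor [6] for parts of size two. The main new difficulty is that a good can be decisive for one agent while being one of many minor goods that another agent needs in bulk. This conflict produces the ratio $(s+1)/N$.

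## 2 Preliminaries

A finite set $G$ of goods is to be divided among $k\ge2$ groups. Each agent $a$ has a nonnegative additive utility function $u_a$ and enjoys the whole bundle of her group. Her maximin share is the maximum of $\min_i u_a(G_i)$ over all partitions $(G_1,\dots,G_k)$ of $G$. We let $\alpha^*$ be the supremum of all $\alpha\in[0,1]$ such that every instance with the given sizes has an allocation giving each agent at least $\alpha$ times her share. It suffices to construct partial allocations.

An agent *wants* a set $B$ if she has utility 1 for each good in $B$ and 0 for all other goods. In our negative examples, any unspecified agent is a copy of another member of her group.

For the positive results, fix a target $\alpha\in(0,1/400]$. An instance is *normalized* if every agent $a$ has $u_a(G)=k$ and values each good either at 1 or at less than $\alpha$. These goods are *big* and *small* for her, respectively. The *small value* of a set is her utility for the small goods in it. A bundle *satisfies* her if it is worth at least $\alpha$.

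**Lemma 1.** *If all agents can be satisfied in every normalized instance with the given sizes, then $\alpha^*\ge\alpha$.*

*Proof.* We may assume $|G|\ge k$, since otherwise all shares are zero. An agent with share zero can be given any normalized utility function.

For any other agent, scale her share to 1 and change every value of at least $\alpha$ to 1. Each bundle in her maximin partition is still worth at least 1, so her total is at least $k$. Now *trim* the total to $k$: if she has at least $k$ big goods, keep $k$ of them and set all other values to zero; otherwise scale down the small goods. A satisfying bundle either contains a big good or consists of goods whose values were not raised. In both cases it was originally worth at least $\alpha$ times her share. ∎

A *$p$-sample* of a set $H$ contains each good of $H$ independently with probability $p$. Since $e^x-1\le2x$ on $[0,1]$, a $p$-sample $R$ obeys

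$$
\mathbb E\,e^{u_a(R)}\le e^{2p\,u_a(H)}. \tag{1}
$$

We use the following rounding theorem of Bezáková and Dani [1], which builds on [11]. Every fractional allocation among individual additive agents can be rounded to an integral one in which each agent loses at most her largest value for a single good.

**Lemma 2.** *Suppose that $H$ has small value at least $d_a>0$ for each agent $a$ in a set $U$, and let $W=\sum_{a\in U}1/d_a$.*

*(a) If $2\alpha W\le1$, then $H$ contains disjoint bundles satisfying the agents in $U$.*

*(b) If $16\alpha W\le p\le1$, then a $p$-sample of $H$ contains such bundles with probability at least $3/4$.*

*Proof.* For (a), ignore each agent's values for her big goods, give agent $a$ a $2\alpha/d_a$ fraction of every good, and round. She obtains at least $2\alpha-\alpha$.

For (b), the small value of the sample for $a$ has mean $\mu\ge pd_a$ and variance at most $\alpha\mu$. By Chebyshev's inequality, it is below $pd_a/2$ with probability at most $4\alpha/(pd_a)$. These probabilities sum to at most $1/4$. If none of the events occurs, apply (a) with $pd_a/2$ in place of $d_a$. ∎

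**Lemma 3.** *If $u_a(H)\ge j$ for an integer $j\ge1$ and $R$ is a $p$-sample of $H$, then $H\setminus R$ fails to satisfy $a$ with probability at most $(2p)^j$.*

*Proof.* The set $H$ contains $j$ disjoint bundles each worth at least $2\alpha$: take the big goods one at a time, and pack the small goods greedily into bundles of value in $[2\alpha,3\alpha)$. Failure requires $R$ to contain more than half the value of each bundle. These events are independent, and each has probability at most $2p$ by Markov's inequality. ∎

## 3 One Group and Single Agents

We begin with the case where all groups but the first are singles. The idea is to serve the singles at random, so that each agent in the first group is unsatisfied with probability only $O(\alpha^2/k^4)$.

**Theorem 1.** *If $n_2=1$, then $\alpha^*=\Theta(\min\{1,k^2/\sqrt{n_1}\})$.*

*Proof.* For the upper bound, assume $n_1\ge k^4$ and put $\ell=\lfloor2\sqrt{n_1}/k^2\rfloor\ge\sqrt{n_1}/k^2$. Take disjoint sets $S$ and $T$ of $k$ and $k\ell$ goods. One single wants $T$, so her share is $\ell$, and the other $k-2$ singles want $S$. For all two-element sets $S'\subseteq S$ and $T'\subseteq T$, some agent in the first group wants $(S\setminus S')\cup T'$. This uses at most $k^4\ell^2/4\le n_1$ agents, each with share 1.

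If everyone has positive utility, the goods of $S$ held by the first group lie in some $S'$. The single who wants $T$ then cannot hold two goods of $T$. Hence $\alpha^*\le1/\ell$.

For the lower bound, consider a normalized instance. Take a maximum matching between the singles and their big goods. Let $M$ be the set of matched goods and $U$ the set of unmatched singles, and put $t=k-|M|=|U|+1$. If exactly $z$ goods of $M$ are small for an agent $a$, then

$$
u_a(G\setminus M)\ge t+(1-\alpha)z. \tag{2}
$$

If $U=\emptyset$, then $G\setminus M$ satisfies the first group, so assume $t\ge2$. By maximality, all goods outside $M$ are small for the agents in $U$.

Fix an agent $b$ in the first group and let $j=\lfloor u_b(G\setminus M)\rfloor\ge t$. By (2), at most $2j$ goods of $M$ are small for $b$. Call a matched single *mobile* if she has at least two big goods outside $M$. We distinguish three cases, and the choice of case does not depend on $b$. In each case the first group receives all goods that the singles do not use.

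*Case 1: $k\le8t$.* Keep the matching, and serve $U$ from a $16\alpha$-sample of $G\setminus M$. Lemma 2(b) applies since $W\le1$. By Lemma 3, agent $b$ is unsatisfied with probability at most
$$(32\alpha)^t\le(32\alpha)^2\,2^{2-t}=O(\alpha^2/t^4)=O(\alpha^2/k^4).$$

In the other two cases $k>8t\ge16$, so $|M|/2\ge\max\{k/3,4\}$.

*Case 2: $k>8t$ and at least half of the matched singles are not mobile.* For each of these singles, $G\setminus M$ has small value at least $t-1\ge1$. Choose four of them uniformly at random and pass their goods to the first group. Serve these four and $U$ from an independent $80\alpha$-sample of $G\setminus M$; here $W\le5$.

Agent $b$ is unsatisfied only if the four released goods are all small for her and the event in Lemma 3 occurs. This has probability at most
$$(6j/k)^4(160\alpha)^j=O(\alpha^2/k^4)\cdot j^42^{-j}=O(\alpha^2/k^4).$$

*Case 3: $k>8t$ and more than half of the matched singles are mobile.* The good of a mobile single is small for every agent in $U$, since otherwise the matching could be augmented. Choose two mobile singles uniformly at random, move them to distinct big goods outside $M$, and pass their old goods to the first group. Let $M'$ be the new set of matched goods.

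By (2), the set $G\setminus(M\cup M')$ has small value at least $t+(1-\alpha)k/3-2\alpha\ge k/4$ for each agent in $U$. Let $R$ be a $p$-sample of $G\setminus M'$ with $p=64\alpha t/k\le8\alpha$. We serve $U$ from $R\setminus M$, using Lemma 2(b) with $W\le4t/k$.

Put $i=\max\{t,j-2\}$, so that $u_b(G\setminus M')\ge i$ and $j\le2i$. Agent $b$ is unsatisfied only if both released goods are small for her and $G\setminus(M'\cup R)$ does not satisfy her. This has probability at most
$$(6j/k)^2(2p)^i\le(12i/k)^2(128\alpha i/k)^2\,2^{2-i}=O(\alpha^2/k^4).$$

In every case, some agent is unsatisfied with probability at most $1/4+O(n_1\alpha^2/k^4)$. This is at most $1/2$ when $\alpha$ is a sufficiently small constant times $\min\{1,k^2/\sqrt{n_1}\}$. ∎

## 4 Several Groups with More Than One Agent

A second group with more than one member changes the answer. We now state our main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold whenever $n_2\ge2$.*

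*(a) $\alpha^*\le16(s+1)/N$.*

*(b) If $\Lambda\le c$, then $\alpha^*\ge c(s+1)/N$.*

*(c) If $\Lambda>36$ and no group has size 3 or 4, then $\alpha^*=0$.*

*In particular, if $\Lambda>c$, then multiplying the size of every large group by $\lceil36/c\rceil$ yields sizes with $\alpha^*=0$.*

**Corollary 1.** *For $s$ singles and $k-s$ couples, $\alpha^*=\Theta((s+1)/k)$.*

The corollary follows from Theorem 2 if there are at least two couples, since then $\Lambda=0$ and $k\le N\le2k$. Otherwise it follows from Theorem 1.

### 4.1 Negative Results

All instances in this subsection contain a set $S$ of $k$ goods, and one member of every group wants $S$. Any allocation with a positive ratio therefore gives each group exactly one good of $S$.

Let $T$ be disjoint from $S$, with $1\le|T|=t\le k$. A group can *force* $T$ using $\lceil k/t\rceil$ further members, as follows. Cover $S$ by that many $t$-element subsets $J$, and for each $J$ let one member want $(S\setminus J)\cup T$. These members have share 1. The group's good from $S$ lies in some $J$, so the group must also receive a good of $T$.

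**Proposition 1.** *Suppose that $n_2\ge2$ and $\alpha^*>0$. Then:*

*(i) $(j-1)(n_j-1)<k$ for every $j\ge2$;*

*(ii) $n_1n_2\le4k^2$;*

*(iii) at most $s+1$ groups have five or more members, and $\sum_{i:\,n_i\ge5}\sqrt{n_i}\le6(s+1)$.*

*Proof.* If (i) fails for some $j$, each of the first $j$ groups can force the same set of $j-1$ goods, which contradicts $\alpha^*>0$.

By (i), $n_2\le k$. Put $t=\lceil k/(n_2-1)\rceil\le4k/n_2$, and let the second group force a set $T$ of $t$ goods. If (ii) fails, then $n_1>kt$. The first group can then force each one-element subset of $T$, again a contradiction.

For (iii), take a set $T$ of $k+1$ goods. If $n_i\ge5$, put $h_i=\max\{2,\lfloor\sqrt{n_i}/2\rfloor\}$, which is at most $k$ by (ii). Let group $i$ force $h_i$ disjoint subsets of $T$ of size $\lfloor(k+1)/h_i\rfloor$. This requires at most four further members if $h_i=2$, and at most $2h_i^2\le n_i/2$ otherwise. Every other group that is not a single forces one $k$-element subset of $T$.

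Counting the goods of $T$ gives $(k-s)+\sum(h_i-1)\le k+1$. The claim follows because $h_i-1\ge\max\{1,\sqrt{n_i}/6\}$. ∎

*Proof of Theorem 2(c).* If $\alpha^*>0$ and all large groups have at least five members, Proposition 1 bounds the three terms of $\Lambda$ by $36$, $2$ and $3$, respectively. ∎

*Proof of Theorem 2(a).* We may assume $\alpha^*>0$. Fix $0<\alpha<\alpha^*$. We use two instances.

In the first, add a set $X$ of $k-s-1$ goods. Each group that is not a single has a member who values every good of $X$ at 1 and every good of $S$ at $(s+1)/k$. Her share is at least $1/2$, as she can split $S$ into $s+1$ nearly equal bundles. One of these $k-s$ groups receives nothing from $X$. Hence
$$\alpha k\le2(s+1).$$

In the second instance, add a set $T$ of $k$ goods. Let $Q=\{j\ge2:n_j\ge5\}$ and $\nu_j=n_j-1$. By Proposition 1, $|Q|\le s+1$ and $\nu_j\le k$ for $j\in Q$. Each group outside $Q$ that is not a single forces $T$.

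For $j\in Q$, cover $S$ by $\nu_j$ subsets $J$ of size $t=\lceil k/\nu_j\rceil\le2k/\nu_j$. For each $J$, one member of group $j$ values the goods of $S\setminus J$ at 1, those of $J$ at 0, and those of $T$ at $t/k$. Her share is at least $1/2$. One of these members gets no utility from $S$, so group $j$ needs at least $\alpha k/(2t)\ge\alpha\nu_j/4$ goods of $T$. Therefore
$$(k-s-|Q|)+\sum_{j\in Q}\alpha\nu_j/4\le k,$$
which gives $\alpha\sum_{j\in Q}\nu_j\le8(s+1)$.

Since $N\le4k+\sum_{j\in Q}\nu_j$, the two bounds yield $\alpha N\le16(s+1)$. ∎

### 4.2 Serving Singles and Couples

The positive result serves the large groups first. The next lemma is applied afterwards, so it must tolerate some loss of goods.

Consider a set $H$ of goods and $\kappa\ge1$ groups, of which $\sigma$ are singles and the rest are couples. For an agent $a$, let $\beta_a$ be her number of big goods in $H$, and define

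$$
d_a=\max\{0,\ (\text{small value of }H\text{ for }a)-2\kappa\alpha\},\qquad v_a=\beta_a+2d_a.
$$

After any $2\kappa$ goods are removed from $H$, its small value for $a$ is still at least $d_a$. Note also that $v_a\ge u_a(H)-2\kappa\alpha$.

**Lemma 4.** *Suppose that no good of $H$ is big for both members of a couple. Let $\Delta$ be an integer with $0\le\Delta\le\sigma/2$, and call an agent* weak *if $v_a<\kappa-\Delta$. Assume that:*

*(i) every agent has $v_a\ge0.9\kappa$;*

*(ii) at most $\kappa/10$ agents are weak;*

*(iii) for every set $X$ of fewer than $\Delta$ singles, at least $\kappa-|X|$ goods of $H$ are big for some single outside $X$.*

*Then all agents can be satisfied from $H$.*

*Proof.* Put $y_a=20d_a/\kappa$. For a set $I$ of agents, let $\Gamma(I)$ be the set of goods in $H$ that are big for some member of $I$. We claim that every $I$ obeys

$$
|\Gamma(I)|+\sum_{a\in I}y_a\ge|I|. \tag{3}
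$$

Let $I$ be a minimal counterexample. Each $a\in I$ has $y_a<1$, since otherwise she could be removed from $I$. Thus $2d_a<\kappa/10$, and (i) gives $\beta_a>0.8\kappa$.

Suppose first that $I$ contains both members of a couple. Their big goods are disjoint, so $|I|>|\Gamma(I)|>1.6\kappa$. Hence $I$ contains more than $0.6\kappa$ couples, and more than $0.5\kappa$ of these have no weak member. Among the latter, choose $\{a,a'\}$ minimizing $d_a+d_{a'}$. The sum in (3) is at least $10(d_a+d_{a'})$, so the left side of (3) is at least
$$v_a+v_{a'}\ge2\kappa-2\Delta\ge2\kappa-\sigma.$$
This is the total number of agents, a contradiction.

Otherwise $I$ has at most one member from each group. Since $|I|>0.8\kappa$, it has more than $0.7\kappa$ members who are not weak. Choose one of them, $a$, minimizing $d_a$. The sum in (3) is at least $14d_a$, so $|I|>v_a\ge\kappa-\Delta$. Let $X$ be the set of singles outside $I$. Then $|I|\le\kappa-|X|$, whence $|X|<\Delta$. Now (iii) gives $|\Gamma(I)|\ge\kappa-|X|\ge|I|$, a contradiction. This proves (3).

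By (3) and the max-flow min-cut theorem, there is a fractional matching of agents to big goods that leaves at most a $y_a$ fraction of each agent $a$ uncovered. It is a convex combination of matchings. There is thus a random matching whose set $U$ of unmatched agents satisfies $\Pr[a\in U]\le y_a$.

Agents with $d_a=0$ are always matched, and $\mathbb E\sum_{a\in U}1/d_a\le2\kappa\cdot20/\kappa=40$. Fix a matching for which this sum is at most 40. It uses at most $2\kappa$ goods, so Lemma 2(a) satisfies $U$ from the unmatched goods. ∎

### 4.3 Serving a Large Group

Next we satisfy many members of one group while taking little from anybody else. The members cooperate by consulting the same random order of the goods.

**Lemma 5.** *Let $B$ be a set of agents in one group and $H$ a set of goods. Suppose that numbers $m_a\ge1$ obey $u_a(H)\ge m_a/2$ for $a\in B$, and that $\sum_{a\in B}1/m_a\le w$. Then there is a random set $Z\subseteq H$ that always satisfies every agent in $B$, such that for every agent $b$ and every $L>0$ with $u_b(H)\le L$,*

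$$
\ln\mathbb E\,e^{u_b(Z)}=O\big(1+w+\sqrt{wL}+\alpha\min\{1,w\}L\big).
$$

*Proof.* Assume $B\neq\emptyset$, and put $w'=\min\{1,w\}$ and $p=32\alpha w'$. Note that $w'm_a\ge1$ for all $a\in B$. Give the goods of $H$ independent uniform labels in $[0,1]$, and let $Z_0$ consist of the goods with label at most $p$.

An agent $a\in B$ with at least $m_a/4$ big goods in $H$ makes a *big pick*: she selects her big good with the least label. The expected label is at most $4/m_a$. So the labels of all big picks have expected sum at most $4w$.

For any other $a\in B$, the set $H$ has small value at least $m_a/4$. Order her small goods by decreasing value, and let $t\ge2$ be the least number such that the first $t$ satisfy her. If $Z_0$ does not satisfy her, she selects these $t$ goods as her *small picks*.

The first $t-1$ goods are together worth less than $\alpha$. Hence each of her other small goods is worth at most $2\alpha/t$, and together these are worth at least $m_a/8$. Their contribution to $Z_0$ has mean $\mu\ge4\alpha w'm_a\ge4\alpha$ and variance at most $2\alpha\mu/t$. By Chebyshev's inequality, she makes her picks with probability at most
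$$\frac{8\alpha}{t\mu}\le\frac{2}{tw'm_a}.$$
The expected total number of small picks is therefore at most $2w/w'\le2(1+w)$.

Let $E$ be the event that the labels of the big picks sum to at most $16w$ and there are at most $8(1+w)$ small picks. By Markov's inequality, $\Pr[E]\ge1/2$. We draw the labels conditioned on $E$, and let $Z$ consist of $Z_0$ and all picks.

Given $b$ and $L$, put $\tau=p+\sqrt{w/L}$, and let $Z_\tau$ consist of the goods with label at most $\tau$. On $E$, at most $16w/\tau\le16\sqrt{wL}$ big picks lie outside $Z_\tau$. Hence
$$u_b(Z)\le u_b(Z_\tau)+16\sqrt{wL}+8(1+w).$$
By (1), $\mathbb E[e^{u_b(Z_\tau)}\mid E]\le2e^{2\tau L}$, and the bound follows. ∎

### 4.4 Positive Result

We now combine the two lemmas.

**Proposition 2.** *There is an absolute constant $\varepsilon>0$ such that all agents in a normalized instance can be satisfied whenever*

$$
\Lambda\le\varepsilon^2\qquad\text{and}\qquad\alpha\sum_{i=1}^k\min\{n_i,k\}\le\varepsilon(s+1). \tag{4}
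$$

If $n_2\ge2$, then $\sum_i\min\{n_i,k\}\le k+N\le2N$. Theorem 2(b) therefore follows with $c=\varepsilon^2$, by taking $\alpha=\varepsilon(s+1)/(2N)$ and applying Lemma 1.

*Proof.* We choose a large absolute constant $s_0$ and then a small $\varepsilon\le1/(4s_0)$. Constants hidden in $O(\cdot)$ depend on neither. By (4), we have $q\le\varepsilon(s+1)$, $k\alpha\le\varepsilon(s+1)$ and $\alpha\le2\varepsilon$.

To *reduce* a couple is to give it a good that is big for both members, and to remove the couple and the good. This lowers the number of groups by one, and each agent's remaining value by at most one.

If $s<s_0$, then $q=0$ and $k\alpha\le1/4$. Reduce couples for as long as possible, leaving $\kappa$ groups and a set $H$ worth at least $\kappa$ to everyone. If $\beta_a<\kappa$, the small value of $H$ for $a$ is at least $\kappa-\beta_a\ge1$, so $2d_a\ge\kappa-\beta_a$. Thus $v_a\ge\kappa$ for all $a$, and Lemma 4 with $\Delta=0$ serves any remaining groups.

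Assume from now on that $s\ge s_0$. While $k>(s+1)^2$ and some couple can be reduced, reduce it and trim all totals to the new value of $k$, as in Lemma 1. This preserves (4). Indeed, the new $k$ is at least $(s+1)^2$, and both $\sqrt{n_1n_2}$ and $jn_j$ are at most $(\sum_{i\le q}\sqrt{n_i})^2\le\varepsilon^2(s+1)^2$ when $2\le j\le q$. We may therefore assume that

$$
k\le(s+1)^2\quad\text{or}\quad\text{no couple can be reduced.} \tag{5}
$$

**Step 1: choosing a core.** We select a set $S$ of $k$ goods, which the large groups will barely touch. Let $P$ be the set of goods that are big for at least $s/10$ singles, and put $d=k-|P|$. If $d\ge1$, every single has value at least $d$ outside $P$. Call a single *diverse* if she has at least $d/2$ big goods outside $P$. There are four cases.

- **(A)** $d\le0$. Let $S$ be any $k$ goods of $P$.
- **(B)** $d\ge1$ and at least $s/2$ singles are not diverse. Let $S$ consist of $P$ and $d$ new dummy goods, which are worthless to everyone. Choose a set $U_0$ of $\ell=\min\{d+1,\lceil s/40\rceil\}$ singles who are not diverse. For each of them, $G\setminus S$ has small value at least $d/2$.
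- **(C)** $1\le d\le s/40$ and more than $s/2$ singles are diverse. Match $d$ diverse singles to distinct big goods outside $P$, and let $S$ consist of $P$ and these goods.
- **(D)** $d>s/40$ and more than $s/2$ singles are diverse. Let $S$ consist of $P$ and $d$ dummy goods.

The matching in (C) can be built greedily. While it has fewer than $d$ edges, at least $s/4$ diverse singles are unmatched. They have at least $sd/8$ incidences with big goods outside $P$, and the matched goods account for fewer than $sd/10$ of these. The matching is used only to define $S$. Outside case (B), put $U_0=\emptyset$ and $\ell=0$.

**Step 2: giving each large group a good from the core.** Put $w_j=n_j/k$. For an agent $a$ in a large group, let $m_a$ be the number of goods of $S$ that are small for her. Then

$$
(1-\alpha)m_a\le u_a(G\setminus S)\le m_a. \tag{6}
$$

If group $j$ receives a good $g\in S$, call its members for whom $g$ is small *pending*, and let $B_j$ be the set of these members. The other members are satisfied.

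A uniformly random $g\in S$ leaves $a$ pending with probability $m_a/k$. So $\sum_{a\in B_j}1/m_a$ has expectation at most $w_j$, and at least half of the goods in $S$ yield

$$
\sum_{a\in B_j}\frac1{m_a}\le2w_j. \tag{7}
$$

Since $q+1\le k/2$, we can give the large groups distinct goods for which (7) holds.

In case (B), if $q\ge1$, the first group also receives a second good of $S$, and $B_1$ shrinks to the agents for whom both goods are small. For a uniformly random second good, $\sum_{a\in B_1}1/m_a^2$ has expectation at most $2w_1/k$ by (7). We can thus choose an unused good for which

$$
\sum_{a\in B_1}\frac1{m_a^2}\le\frac{4n_1}{k^2}=O(\varepsilon^2). \tag{8}
$$

**Step 3: serving $U_0$ and the pending agents.** In case (B), let $R$ be a $64\alpha$-sample of $G\setminus S$. By Lemma 2(b) with $W\le2\ell/d\le4$, it can be divided so as to satisfy $U_0$ with probability at least $3/4$. In the other cases, let $R=\emptyset$.

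Put $Y_1=R$, and process $j=1,\dots,q$ in order. Let $H_j=G\setminus(S\cup Y_j)$. If every $a\in B_j$ has $u_a(H_j)\ge m_a/2$, draw $Z_j\subseteq H_j$ from Lemma 5 with $w=2w_j$ and give it to group $j$. Otherwise declare a *failure* and put $Z_j=\emptyset$. Set $Y_{j+1}=Y_j\cup Z_j$. Finally, let $Y=Y_{q+1}$.

The bound in Lemma 5 holds conditionally on all earlier choices. Combining it with (1) and (4), every agent $b$ with $u_b(G\setminus S)\le L$ obeys

$$
\ln\mathbb E\,e^{u_b(Y_j)}=O\Big(\frac{\varepsilon(s+1)L}{k}+\sum_{i<j}\big(1+w_i+\sqrt{w_iL}\big)\Big). \tag{9}
$$

We first apply (9) to $b\in B_j$ with $L=m_b$. By (7), $2w_jm_b\ge1$. For $i<j$ we have $w_j\le\sqrt{w_iw_j}\le1$, so each of $1$, $w_i$ and $\sqrt{w_im_b}$ is at most $2m_b\sqrt{w_iw_j}$. Moreover, $\Lambda\le\varepsilon^2$ gives

$$
\sum_{i<j}\sqrt{w_iw_j}\le\varepsilon^2+\sum_{2\le i<j}\frac{\varepsilon^2}{\sqrt{ij}}\le3\varepsilon^2.
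$$

The right side of (9) is therefore $O(\varepsilon m_b)$. By (6), agent $b$ causes a failure only if $u_b(Y_j)>m_b/3$. By Markov's inequality, this has probability at most $e^{-m_b/4}\le32/m_b^2$.

For $j\ge2$, (7) gives $\sum_{b\in B_j}1/m_b^2\le4w_j^2\le4\varepsilon^4/j^2$. For $j=1$, a failure is possible only in case (B), where (8) applies. Hence the total probability of a failure is $O(\varepsilon^2)$.

Next, apply (9) with $L=k$ to an agent $b$ who is a single or belongs to a couple. Since $n_i\le k^2$, each summand is at most $3\sqrt{n_i}$. Thus $\ln\mathbb E\,e^{u_b(Y)}=O(\varepsilon s)$, which is at most $s/1000$ for small $\varepsilon$. Call such an agent *unlucky* if $u_b(Y)>s/400$, and *lucky* otherwise. Then

$$
\Pr[b\text{ is unlucky}]\le e^{-s/1000},\qquad\Pr[u_b(Y)>k/100]\le e^{-k/200}.
$$

There are at most $2k$ such agents. By the union bound and Markov's inequality, for large $s_0$ and small $\varepsilon$ the following hold together with probability at least $1/2$:

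- There is no failure, and $U_0$ can be satisfied from $R$.
- All singles are lucky. If $k\le(s+1)^2$, all members of couples are lucky as well.
- At most $k/100$ agents are unlucky, and each of them has $u_b(Y)\le k/100$.

Fix such an outcome. The large groups and the agents in $U_0$ are now satisfied.

**Step 4: serving the remaining singles and couples.** There are $\kappa_0=k-q-\ell$ groups left, including $\sigma=s-\ell\ge s/2$ singles. Let $H_0$ consist of the goods that are outside $Y$ and were not given away in Step 2. Reduce couples using goods of $H_0$ for as long as possible, leaving $\kappa$ groups and a set $H$.

Step 2 used at most $q+1$ goods, so every remaining agent has

$$
v_a\ge u_a(H)-2\kappa\alpha\ge\kappa+\ell-u_a(Y)-1-2\varepsilon(s+1)\ge\kappa+\ell-u_a(Y)-\frac{s}{400}. \tag{10}
$$

Put $\Delta=0$ if $\ell\ge s/200$, and $\Delta=\lceil s/200\rceil$ otherwise. Then $\Delta\le\sigma/2$. It remains to check conditions (i)–(iii) of Lemma 4.

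By (10), a lucky agent has $v_a\ge\kappa+\ell-s/200$. She is not weak, and $v_a\ge0.9\kappa$ because $\kappa\ge s/2$. If some agent is unlucky, then $k>(s+1)^2$. By (5), no couple was then reduced in this step, so $\kappa=\kappa_0\ge k/2$. Hence at most $k/100\le\kappa/10$ agents are unlucky, and (10) gives $v_a\ge0.9\kappa$ for them too. This proves (i) and (ii).

Condition (iii) is vacuous if $\Delta=0$. Otherwise $\ell<s/200$, and the set $X$ in (iii) has $|X|<s/200$. Call a good *useful* if it lies in $H_0$ and is big for some single outside $U_0\cup X$. Each reduction removes one good and one group, so it suffices to find $\kappa_0-|X|$ useful goods. Every good of $P\cap H_0$ is useful, since $|U_0\cup X|<s/10$. Recall also that $Y$ is disjoint from $S$.

- In case (A), the $k-q=\kappa_0$ goods of $S\cap H_0$ are useful.
- In case (B), $\ell<s/200$ implies $\ell=d+1$. At least $|P|-(q+1)=\kappa_0$ goods of $P$ remain.
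- In case (C), the goods of $S\setminus P$ are big for distinct singles. So all but at most $|X|$ of the $\kappa_0$ goods in $S\cap H_0$ are useful.
- In case (D), each diverse single is lucky, so she retains at least $d/2-s/400\ge0.4d$ big goods outside $P$. At least $s/4$ diverse singles lie outside $X$, and each good outside $P$ is big for fewer than $s/10$ singles. Hence at least $d$ useful goods lie outside $P$. Together with $P\cap H_0$, this gives at least $d+|P|-q=\kappa_0$ useful goods.

Lemma 4 now satisfies all remaining agents. ∎

The constructions for Theorems 1 and 2(b) run in expected polynomial time, at the cost of a further constant factor in the ratio. For the normalization, it suffices to estimate each share from below within a factor of two, which can be done efficiently [16]. The other steps consist of sampling, linear programming and matching, and the conditioning in Lemma 5 can be implemented by resampling. Each run succeeds with probability at least $1/2$, and success can be checked.

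## 5 Conclusion and Future Work

We have determined the best maximin share ratio up to a constant factor for one group of any size together with any number of singles, for every mixture of singles and couples, and for arbitrary group sizes with $\Lambda\le c$. Beyond this range, a constant-factor increase in the sizes of the large groups makes approximation impossible.

The most immediate open problem is how the ratio falls from $\Theta((s+1)/N)$ to zero as $\Lambda$ grows. Groups of size three or four deserve particular attention. Our positive result needs a constant number of singles for each of them, but Proposition 1(iii) shows that such a cost is necessary only from size five onwards.

Exact constants are also of interest. For $k$ couples, the first instance in the proof of Theorem 2(a) has shares equal to 1 and gives $\alpha^*\le1/k$. We do not know whether equality holds for every $k$. Finally, one could ask for analogous bounds under submodular utilities, whose maximin shares have been studied for individual agents [8].
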